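# Optimal input states and classical capacity of a quantum nonlinear optical fiber channel at large photon number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantized optical fiber with Kerr nonlinearity, frequency-independent loss and gain, and a fixed finite number of modes coupled by arbitrary dispersion. We let the nonlinear phase shift of one photon tend to zero while that of the signal stays fixed and arbitrary. In this limit we find the classical capacity up to a vanishing error, allowing entangled codewords and arbitrary measurements. It is approached by squeezed states whose squeezing depends on the amplitude. For the nondispersive per-sample channel we also allow the power to grow at any rate in this limit. We obtain one formula that passes from $\log\log P$ growth to $\frac12\log P$ growth, and in this regime entanglement assistance adds a vanishing amount. Coherent states, which are optimal for a linear fiber, are strictly suboptimal for the per-sample channel. On an unamplified span of any length, their limiting deficit at large nonlinear phase exceeds half a bit per sample.

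## I. Introduction

A linear channel with additive white Gaussian noise has capacity $\log(1+P/N)$, where $P$ and $N$ are the signal and noise powers. (All logarithms are natural.) In an optical fiber the Kerr effect converts amplitude noise into phase noise [2], and this expression is only an upper bound [3].

The best understood nonlinear model is the per-sample nondispersive channel of length $L$ and Kerr coefficient $\gamma$. At very high power its capacity grows as $\frac12\log P$ [4]–[6]. At intermediate power, Terekhov, Reznichenko, Kharkov and Turitsyn [1] used a path-integral expansion to obtain the optimal input density and, for $\gamma LP\gg1$, the capacity:

$$p(x)\propto\frac{e^{-\lambda|x|^2}}{\sqrt{1+\gamma^2L^2|x|^4/3}},\qquad C\approx\log\frac{\sqrt3\,\log(\gamma LP)}{e\gamma LN}.\tag{1}$$

With dispersion there are expansions in weak nonlinearity [7] and high-power lower bounds [8].

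These works treat the field as a classical variable that can be prepared and measured exactly. The physical limit of a fiber is its capacity as a quantum channel. For a linear fiber this is known, and coherent states attain it [9]. General Gaussian channels have recently been solved as well [10], [11], and there are constant-gap bounds for linear channels with non-Gaussian noise [12].

A Kerr fiber belongs to none of these classes. Kunz, Paris and Banaszek [13] showed that loss alone creates nonlinear phase noise in it. They computed the Holevo quantity of a ring of coherent states and raised the question of the ultimate capacity. To our knowledge it has remained open. The difficulty is that a converse must cover non-Gaussian codewords entangled over arbitrarily many channel uses. We answer the question in the limit of large photon number.

One channel use is a block of $m$ modes with annihilation operators $a_j$ and total photon number $\hat n$. Let $\varepsilon$ be the power of one photon per sample, and put $\hat\psi_j=\sqrt\varepsilon\,a_j$. Dispersion and nonlinearity are described by a real-valued function

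$$\mathcal H_z(x)=\sum D_{jk}\bar x_jx_k+\tfrac12\sum\gamma_{jklr}\bar x_j\bar x_kx_lx_r,\qquad x\in\mathbb C^m .$$

The channel $\Phi$ is the evolution over $0\le z\le L$ under

$$\partial_z\rho=\frac i\varepsilon\big[{:}\mathcal H_z(\hat\psi){:},\rho\big]+\sum_j\big(\alpha\,\mathcal D[a_j]+\beta\,\mathcal D[a_j^\dagger]\big)\rho,\tag{2}$$

where colons denote normal ordering and $\mathcal D[J]\rho=J\rho J^\dagger-\frac12\{J^\dagger J,\rho\}$.

**Standing assumptions.** The loss $\alpha\ge0$, the gain $\beta\ge0$ and the coefficients of $\mathcal H_z$ are constant on each of finitely many segments, and $\alpha>0$ on the first segment. These data and $m$ are fixed as $\varepsilon\to0$.

The model includes sampled dispersive fibers, two polarizations, and links with lumped amplifiers. The quantum version of the channel of [1] has $m=1$ and $\alpha=\beta$. For the fiber of [1] at 1550 nm and $10^{11}$ samples per second, the phase shift per photon is $\gamma L\varepsilon\approx10^{-5}$.

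The coding theorem [14] gives the capacity per block at total block power $P$ as

$$C=\sup_k\frac1k\sup\big[S(B_1\dots B_k)-S(B_1\dots B_k|W)\big].\tag{3}$$

Here $S$ is the von Neumann entropy and $B_i$ are the outputs. The classical variable $W$ labels an ensemble of $k$-block inputs with $\frac1k\sum_i\varepsilon\langle\hat n_i\rangle\le P$. Restricting the inputs to mixtures of coherent states defines $C_{\rm coh}$. The entanglement-assisted capacity is $C_E=\sup[S(B)-S(B|A')]$, taken over pure inputs on $AA'$ of power at most $P$ [14]. Thus $C_{\rm coh}\le C\le C_E$.

The paper is organized as follows. In Section II we show that the light lost near the fiber input locates any signal in phase space, so that $\Phi$ is close to a measurement followed by a Gaussian channel. In Section III this gives $C$, $C_{\rm coh}$ and the optimal ensemble for every fixed $m$ and $P$ (Theorem 1). Section IV treats $m=1$. There we compare squeezed and coherent light, and find $C$ and $C_E$ when $P\to\infty$ at any rate (Theorem 2). Section V concludes, and the Appendices contain the estimates.

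## II. The conditional output state at large photon number

We write $c,c'$ for positive constants independent of $\varepsilon$ and of the code. The symbols $h$ and $H$ denote differential and Shannon entropy, and $g(y)=(y+1)\log(y+1)-y\log y$. The vacuum has covariance matrix $\mathbb 1/2$.

Between jumps, (2) preserves the finite-dimensional eigenspaces of $\hat n$, and the photon number is dominated by a linear birth process. The jump expansion therefore defines a channel, and for $\varepsilon\le1$,

$$\langle(1+\varepsilon\hat n)^p\rangle_z\le c_p\langle(1+\varepsilon\hat n)^p\rangle_0.\tag{4}$$

On states with finite moments, (2) may be tested against polynomial observables.

We use four known facts.

- **(F1)** For a tensor product of one-mode phase-insensitive Gaussian channels, identity channels included, the vacuum minimizes the output entropy among finite-energy inputs [9].
- **(F2)** Let two states on $BA'$ be within trace-norm distance $\delta$, with mean photon number at most $E$ in the $m$ modes of $B$. Their values of $S(B|A')$ differ by at most $c_m\delta\log(2+E+1/\delta)$. This is the oscillator case of [19, Lemma 17].
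- **(F3)** If $Y$ is the heterodyne outcome for $\hat\psi$ in the state $\rho$, then $S(\rho)\le h(Y)-m\log(\pi\varepsilon)$ [20].
- **(F4)** Projecting a state onto a subspace of probability at least $1-\delta$ changes it by at most $2\sqrt\delta$ in trace norm (the gentle measurement lemma).

### A. Quasiclassical approximation

Let $\phi_z(x)$ solve the noiseless equation

$$\partial_z\psi=i\,\partial\mathcal H_z/\partial\bar\psi+\tfrac12(\beta-\alpha)\psi,\qquad\psi(0)=x.$$

Put $\eta(z)=\exp\int_0^z(\beta-\alpha)$ and $\eta=\eta(L)$. Then $|\phi_z(x)|^2=\eta(z)|x|^2$, and the real Jacobian matrix $T_z(x)$ of $\phi_z$ is $\sqrt{\eta(z)}$ times a symplectic matrix. The noise covariance referred to the input is

$$G(x)=\int_0^L\frac{\alpha+\beta}{2}\,T_z^{-1}T_z^{-\mathsf T}\,dz>0.\tag{5}$$

Substitute $a=\phi_z(x)/\sqrt\varepsilon+b$ in the Hamiltonian and drop the terms cubic and quartic in $b$. This defines a Gaussian channel $\mathcal G_x$. It maps the mean of $b$ by $T_L$, and maps a covariance $V$ to $T_L(V+G)T_L^{\mathsf T}$.

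By Williamson's theorem $G=U\,\mathrm{diag}(\nu_1,\nu_1,\dots,\nu_m,\nu_m)\,U^{\mathsf T}$, where $U$ is symplectic and $\nu_j=\nu_j(G)$ are the symplectic eigenvalues. Up to input and output unitaries, $\mathcal G_x$ is therefore the product of the one-mode channels $V\mapsto\eta(V+\nu_j\mathbb 1)$. By (F1), its minimum output entropy is

$$s(x)=\sum_{j=1}^m g\Big(\eta\,\nu_j(G(x))+\frac{\eta-1}2\Big).\tag{6}$$

The minimum is attained by the pure squeezed state with covariance

$$V(x)=\tfrac12UU^{\mathsf T}=\tfrac12G^{1/2}\big|G^{1/2}\Omega G^{1/2}\big|^{-1}G^{1/2},\tag{7}$$

where $\Omega$ is the symplectic form. A coherent input gives instead

$$s_{\rm coh}(x)=\sum_{j=1}^m g\Big(\eta\,\nu_j\big(G(x)+\tfrac12\mathbb 1\big)-\frac12\Big).\tag{8}$$

The functions (6)–(8) are continuous.

The same construction on $[\tau,L]$, with $\psi(\tau)=\xi$, defines $\phi_{\tau,L}(\xi)$, $\mathcal G_{\tau,\xi}$ and $s_\tau(\xi)$. As $\tau\to0$, we have $\phi_{\tau,L}\to\phi_L$ and $s_\tau\to s$ locally uniformly. Write $\Phi_{z,z'}$ for the exact evolution from $z$ to $z'$, and

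$$\hat n_\xi=\varepsilon^{-1}\sum_j(\hat\psi_j-\xi_j)^\dagger(\hat\psi_j-\xi_j).$$

**Lemma 1.** *For $|\xi|\le R$ and every state $\rho$ of the signal and a reference system,*

$$\|(\Phi_{\tau,L}-\mathcal G_{\tau,\xi})\otimes{\rm id}\,(\rho)\|_1\le4\varepsilon^{3/20}\langle\hat n_\xi\rangle^{1/2}+c_R\,\varepsilon^{1/20}.$$

This is a version of Hepp's approximation [15], proved in Appendix A. Related approximations for open systems are given in [16].

### B. The conditional entropy of an arbitrary code

Lemma 1 is useful only for inputs concentrated near one point, whereas a codeword may superpose distant fields. The next lemma shows that the fiber itself removes this obstacle.

**Lemma 2.** *Let $\tau=\varepsilon^{1/8}$ and $P_*=\varepsilon^{-1/20}$. For small $\varepsilon$ there are completely positive maps $\mathcal M_\xi$, indexed by a lattice in $\mathbb C^m$, such that $\sum_\xi\mathcal M_\xi=\Phi_{0,\tau}$ and*

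$$\sum_\xi{\rm Tr}\,[\hat n_\xi\,\mathcal M_\xi(\rho)]\le c\,\varepsilon^{-1/4}$$

*for every state $\rho$ supported on $\varepsilon\hat n\le P_*$.*

The decomposition is exact. It is constructed in Appendix B by measuring the lost light. We now obtain the main inequality.

**Proposition 1.** *Fix $P$ and a compactly supported Lipschitz function $f$ with $0\le f\le s\circ\phi_L^{-1}$. For every ensemble admitted in (3),*

$$S(B_1\dots B_k|W)\ge\sum_{i=1}^k\mathbb Ef(Y_i)-k\,o(1),\tag{9}$$

*where $Y_i$ is the heterodyne outcome on $B_i$. The term $o(1)$ tends to zero with $\varepsilon$, uniformly in $k$ and in the ensemble.*

*Proof.* Fix $R$ and define the channel

$$\Phi'=\sum_{|\xi|\le R}\mathcal G_{\tau,\xi}\circ\mathcal M_\xi+\sum_{|\xi|>R}\Phi_{\tau,L}\circ\mathcal M_\xi .$$

Let an input $\rho$, possibly entangled with a reference, have power $P_\rho$. Projecting it onto $\varepsilon\hat n\le P_*$ changes it by at most $2\varepsilon^{1/40}\sqrt{P_\rho}$, by (F4). Apply Lemma 1 to each outcome $\xi$ for the projected input, and average using Lemma 2 and Jensen's inequality. This gives

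$$\|(\Phi-\Phi')\otimes{\rm id}\,(\rho)\|_1\le c_R\,\varepsilon^{1/40}\sqrt{1+P_\rho}.\tag{10}$$

Both outputs have mean photon number at most $c_R(1+P_\rho)/\varepsilon$.

Let $P_i$ be the average power in block $i$. Following the telescoping method of [18], replace $\Phi$ by $\Phi'$ in one block at a time. Step $i$ leaves the joint state of $W$ and the other outputs unchanged, so only $S(B_i|WB_{\ne i})$ changes. By (10) and (F2), it changes by $o(1)(1+P_i)$.

For the channel $\Phi'^{\otimes k}$, condition on $W$ and on all the outcomes $\xi_i$. This can only decrease the entropy. Regard the non-Gaussian maps of the blocks with $|\xi_i|>R$ as part of the input preparation, and apply (F1) with identity channels on those blocks. Returning to $\Phi$, we obtain

$$S(B_1\dots B_k|W)\ge\sum_i\mathbb E\big[s_\tau(\xi_i);|\xi_i|\le R\big]-k\,o(1).\tag{11}$$

It remains to show that, for a single input of power $P_\rho$,

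$$\mathbb Ef(Y)\le\mathbb E\big[s_\tau(\xi);|\xi|\le R\big]+\big(c\|f\|_\infty R^{-2}+o(1)\big)(1+P_\rho),\tag{12}$$

with $c$ independent of $R$. Both integrands are bounded. We may therefore project the input as before and replace $\Phi$ by $\Phi'$, at cost $o(1)\sqrt{1+P_\rho}$.

Given an outcome with $|\xi|\le R$, the Gaussian evolution gives

$$\mathbb E|Y-\phi_{\tau,L}(\xi)|^2\le c_R\,\varepsilon\,(1+\langle\hat n_\xi\rangle).$$

The average of this bound is $O(\varepsilon^{3/4})$ by Lemma 2. Also $f(\phi_{\tau,L}(\xi))\le s_\tau(\xi)+o(1)$ on this ball. For the other outcomes, Lemma 2 and (4) give

$$\mathbb E|\xi|^2\le2\varepsilon\langle\hat n\rangle_\tau+2\varepsilon\,\mathbb E\langle\hat n_\xi\rangle\le c(1+P_\rho),$$

so Markov's inequality proves (12). Combine (11) and (12), let $\varepsilon\to0$, and then let $R\to\infty$. ∎

## III. Optimal input ensemble at large photon number

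For a continuous function $s\ge0$ put

$$\mathcal F_s(P)=\inf_{\lambda>0}\Big\{\lambda P+\log\int_{\mathbb C^m}e^{-\lambda|x|^2-s(x)}\,dx\Big\}.$$

This function is finite and concave, hence continuous, for $P>0$.

**Theorem 1.** *Under the standing assumptions, as $\varepsilon\to0$,*

$$C=m\log\frac{\eta}{\pi\varepsilon}+\mathcal F_s(P)+o(1),\qquad C_{\rm coh}=m\log\frac{\eta}{\pi\varepsilon}+\mathcal F_{s_{\rm coh}}(P)+o(1),\tag{13}$$

*uniformly for $P$ in compact subsets of $(0,\infty)$. The capacity $C$ is approached without entanglement between blocks. One sends the squeezed state with mean field $x$ and covariance (7), drawing $x$ from a density*

$$p(x)\propto e^{-\lambda|x|^2-s(x)}\tag{14}$$

*restricted to a sufficiently large ball.*

*Proof of the upper bound.* By subadditivity, (F3) and Proposition 1, the rate in (3) is at most

$$\frac1k\sum_i\big[h(Y_i)-\mathbb Ef(Y_i)\big]-m\log(\pi\varepsilon)+o(1).$$

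The photon-number balance in (2) gives $\mathbb E|Y_i|^2=\eta P_i+O(\varepsilon)$. Nonnegativity of relative entropy then gives, for each $\lambda>0$,

$$h(Y_i)-\mathbb Ef(Y_i)\le\lambda P_i+O(\varepsilon)+\log\int e^{-\lambda|y|^2/\eta-f(y)}\,dy.$$

Substitute $y=\phi_L(x)$, which has Jacobian $\eta^m$. Let $\varepsilon\to0$, let $f$ increase to $s\circ\phi_L^{-1}$, and minimize over $\lambda$.

For $C_{\rm coh}$ we may include the coherent amplitudes $x_i$ in $W$. The conditional output is then a product state. Lemma 1 with $\tau=0$ and (F2) show that a factor with $|x_i|\le R$ has entropy $s_{\rm coh}(x_i)+o(1)$. Hence (11) and (12) hold with $\xi_i=x_i$ and with $s_{\rm coh}$ in place of $s_\tau$ and $s$. The same argument applies.

*Proof of the lower bound.* Fix $P'<P$ and let $Z_R(\lambda)=\int_{|x|\le R}e^{-\lambda|x|^2-s}\,dx$. Let $\lambda_R\ge0$ minimize $\lambda P'+\log Z_R(\lambda)$. The corresponding density $p$ has power at most $P'$, with equality if $\lambda_R>0$. Hence

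$$h(p)-\mathbb E_ps=\lambda_RP'+\log Z_R(\lambda_R).\tag{15}$$

The function being minimized is at least $\lambda P'/2-c$ for all large $R$, and its minimum is at most $\mathcal F_s(P')$. So $\lambda_R$ stays bounded. By Fatou's lemma, (15) tends to $\mathcal F_s(P')$ as $R\to\infty$.

Now fix $R$, and let $\rho_x$ be the squeezed state in the theorem. Squeezing adds $O(\varepsilon)$ to the power, so the ensemble is admissible for small $\varepsilon$. By Lemma 1 and (F2), we may replace its outputs by $\sigma_x=\mathcal G_x(\rho_x)$ at cost $o(1)$. These states have $S(\sigma_x)=s(x)$.

For $\bar\sigma=\int p\,\sigma_x\,dx$, Jensen's inequality gives

$$S(\bar\sigma)=-\int p(x)\,{\rm Tr}(\sigma_x\log\bar\sigma)\,dx\ge-\int p(x)\log{\rm Tr}(\sigma_x\bar\sigma)\,dx.$$

Let $\Sigma_x$ be the covariance of $\sigma_x$. It is continuous in $x$ and independent of $\varepsilon$. The overlap $(\pi\varepsilon)^{-m}{\rm Tr}(\sigma_x\sigma_{x'})$ is the normal density with covariance $\frac\varepsilon2(\Sigma_x+\Sigma_{x'})$, evaluated at $\phi_L(x)-\phi_L(x')$. Therefore $(\pi\varepsilon)^{-m}{\rm Tr}(\sigma_x\bar\sigma)$ is uniformly bounded and tends to $p(x)/\eta^m$ for $|x|<R$. Fatou's lemma yields

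$$S(\bar\sigma)\ge h(p)+m\log\frac\eta{\pi\varepsilon}-o(1).$$

Subtract $\mathbb E_ps$, use (15), and let $R\to\infty$ and $P'\to P$. Coherent states are handled in the same way.

Uniformity follows because the capacities are monotone in $P$ and the limits are continuous. ∎

## IV. The capacity of the per-sample channel

In this section $m=1$ and $\mathcal H_z=\frac12\gamma(z)|x|^4$, with $\gamma\ne0$ on the first segment. Define

$$dq=\frac{\alpha+\beta}{2\eta(z)}\,dz,\qquad q=\int_0^Ldq,\qquad N=\varepsilon q,\qquad\Gamma(z)=\int_0^z\gamma(z')\eta(z')\,dz'.$$

Thus $N$ is the noise power referred to the input. Let $\Delta>0$ be twice the standard deviation of $\Gamma$ under the probability measure $dq/q$. A uniform fiber with $\alpha=\beta$ has $q=\alpha L$ and $\Delta=|\gamma| L/\sqrt3$.

### A. Squeezed and coherent inputs at fixed power

Put $I=|x|^2$. Since $\phi_z(x)=\sqrt{\eta(z)}\,xe^{i\Gamma(z)I}$, in radial and tangential coordinates we have

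$$G=\int\begin{pmatrix}1&-2\Gamma I\\-2\Gamma I&1+4\Gamma^2I^2\end{pmatrix}dq.$$

For one mode $\nu=\sqrt{\det}$, so

$$\nu(G)=q\sqrt{1+\Delta^2I^2},\qquad\nu\big(G+\tfrac12\mathbb 1\big)^2=\big(q+\tfrac12\big)^2+I^2\Big(q^2\Delta^2+2\int\Gamma^2dq\Big).\tag{16}$$

The optimal covariance is $V=G/(2\nu(G))$. The transmitter should squeeze its state to the shape of the noise ellipse referred to the input.

For the uniform fiber with $\alpha=\beta$, the density (14) becomes

$$p(x)\propto\exp\Big\{-\lambda|x|^2-g\Big(q\sqrt{1+\gamma^2L^2|x|^4/3}\Big)\Big\}.$$

Since $0<g(y)-\log(ey)\le1/(2y)$, this reduces to the density in (1) when the number $q$ of noise photons is large.

**Corollary 1.** *For every $P>0$ the limit $\lim_{\varepsilon\to0}(C-C_{\rm coh})$ is strictly positive. Moreover,*

$$\lim_{P\to\infty}\lim_{\varepsilon\to0}(C-C_{\rm coh})=\frac12\log\Big(1+\frac{2\int\Gamma^2dq}{q^2\Delta^2}\Big).\tag{17}$$

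*Proof.* For $I>0$ the matrix $G$ is not scalar, so ${\rm tr}\,G>2\nu(G)$. Hence $\nu(G+\frac12\mathbb 1)>\nu(G)+\frac12$ and $s_{\rm coh}>s$.

By (16), each of $e^{-s}$ and $e^{-s_{\rm coh}}$ decreases in $I$ and is asymptotic to $a/I$, each with its own constant $a$. The corresponding integral in $\mathcal F$ is asymptotic to $\pi a\log(1/\lambda)$ as $\lambda\to0$. The infimum is therefore attained at some $\lambda>0$, which proves strict positivity.

Because the weight decreases, the minimizer satisfies $\lambda\le1/P$. Together with the trial value $\lambda=1/(P\log P)$, this gives $\mathcal F=\log(\pi a\log P)+o(1)$. The ratio of the two constants $a$ is read from (16). ∎

For a uniform fiber with $\alpha=\beta$, the gain (17) is $\frac12\log(1+2/(\alpha L))$. For a uniform unamplified span ($\beta=0$), elementary integration gives

$$\frac12\log\Big(1+\frac{\sinh\alpha L-\alpha L}{\cosh\alpha L-1-(\alpha L)^2/2}\Big)>\frac12\log2 .$$

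The inequality follows from $e^{-\alpha L}<1-\alpha L+(\alpha L)^2/2$. So the advantage of squeezing survives arbitrarily high attenuation. The input amplitude fluctuations are converted into phase noise before the light is lost.

### B. Arbitrarily large power

**Theorem 2.** *For the channel of this section, let $\varepsilon\to0$ and $P\to\infty$ at any relative rate. Then $C_E=C+o(1)$ and*

$$C=\min_{t>0}\Big\{t+\log\Big[\frac{\log(\Delta P)}{e\Delta N}+\sqrt{\frac P{4eNt}}\,\Big]\Big\}+o(1).\tag{18}$$

*In particular,*

$$C=\begin{cases}\log\dfrac{\log(\Delta P)}{e\Delta N}+o(1),&\text{if }\Delta^2NP/\log^2(\Delta P)\to0,\\[2ex]\dfrac12\log\dfrac P{2N}+o(1),&\text{if }\Delta^2NP/\log^2(\Delta P)\to\infty.\end{cases}$$

For the uniform fiber with $\alpha=\beta$, the first line is the estimate (1), including its constant. Theorems 1 and 2 together determine $C$ to within $o(1)$ for all powers bounded away from zero.

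Choose the unit of power so that $\Delta=1$, and put

$$w(I)=\frac1{eN(1+I)}+\frac1{\sqrt{4\pi eN(1+I)}},\qquad\omega(n)=-\log\frac{\varepsilon\,w(\varepsilon n)}\eta .$$

The function $w$ is decreasing and log-convex. Hence $\omega$ is concave, and $0\le\omega'\le\varepsilon$. We also need an exceptional set of intensities and a family of wave packets:

$$\mathcal E_K=[0,K]\cup\Big[\frac1{KN},\frac KN\Big],\qquad|\zeta_n\rangle=\sqrt{\frac2M}\sum_{j=1}^{M-1}\sin\frac{\pi j}M\,|n+j\rangle,\quad M=\lceil\varepsilon^{-1/2}\rceil .$$

**Lemma 3.** *There is a constant $c$ such that, for every $\delta>0$, the following hold for some $K$ and all small $\varepsilon$.*

*(a) Every pure input on $AA'$ with bounded photon number $n$ satisfies*

$$S(B|A')\ge\mathbb E\,\omega(n)-\delta-c\Pr\{\varepsilon n\in\mathcal E_K\}.$$

*(b) If $\varepsilon n\notin\mathcal E_K$, then $S(\Phi(|\zeta_n\rangle\langle\zeta_n|))\le\omega(n)+\delta$.*

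The proof is in Appendix C.

*Proof of Theorem 2.* Uniformly for $0<\lambda\le1/P$,

$$Z(\lambda):=\int_0^\infty e^{-\lambda I}w(I)\,dI=(1+o(1))\Big[\frac{\log(1/\lambda)}{eN}+\frac1{\sqrt{4eN\lambda}}\Big].\tag{19}$$

For fixed $K$, the set $\mathcal E_K$ carries a vanishing fraction of this integral. For $[0,K]$ this follows by treating the two terms of $w$ separately. The second interval contributes at most $c_KN^{-1}e^{-\lambda/(KN)}$, while $[0,1/(KN)]$ contributes at least $(eN)^{-1}e^{-\lambda/(KN)}\log\frac1{KN}$. By monotonicity, both statements also hold for Riemann sums of mesh $O(\varepsilon)$.

*Upper bound.* By lower semicontinuity of mutual information, it suffices to bound $C_E$ on inputs of bounded photon number. Let $l$ be the output photon number, so that $S(B)\le H(l)$. Given $n$, it has mean $\eta n+O(1)$ and variance $O(n+1)$; see Appendix C. Jensen's and Chebyshev's inequalities give

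$$\mathbb E\,\omega(l/\eta)\le\mathbb E\,\omega(n)+o(1),\qquad\Pr\{\varepsilon n\in\mathcal E_K\}\le\Pr\{\varepsilon l/\eta\in\mathcal E_{2K}\}+o(1).$$

By Lemma 3(a) and nonnegativity of relative entropy,

$$S(B)-S(B|A')\le\lambda P+\log\sum_le^{-\lambda\varepsilon l/\eta-\omega(l/\eta)+c\,1\{\varepsilon l/\eta\in\mathcal E_{2K}\}}+\delta+o(1).$$

The sum equals $(1+o(1))Z(\lambda)$. The minimizer $t_*$ in (18) is at most $1/2$. Taking $\lambda=\max(t_*,1/\log P)/P$ in (19) bounds $C_E$ by the right side of (18) plus $\delta$.

*Lower bound.* Choose $\lambda$ so that the law $r_n\propto w(\varepsilon n)e^{-\lambda\varepsilon n}$ has power $P'=(1-\delta)P$. Since $w$ decreases, $\lambda\varepsilon n$ is stochastically dominated by a unit exponential variable. In particular $\lambda P'\le1$.

Let $p$ be $r$ conditioned on $\varepsilon n\notin\mathcal E_K$. The removed probability is $o(1)$. So $p$ has power at most $(1+o(1))P'$, and Cauchy–Schwarz gives $\mathbb E_p[\lambda\varepsilon n]=\lambda P'+o(1)$.

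Send $e^{i\varphi\hat n}|\zeta_n\rangle$ with $n\sim p$ and uniform $\varphi$. This ensemble is admissible because $\varepsilon M\to0$. The average input is diagonal, and its photon-number law is a convolution with $p$, so its entropy is at least $H(p)$.

The photon-number transition probabilities satisfy $\sum_n\Pr(l|n)\le1/\eta$; see Appendix C. Data processing relative to counting measure shows that the average output has entropy at least $H(p)+\log\eta$. By phase covariance and Lemma 3(b),

$$C\ge H(p)+\log\eta-\mathbb E_p\,\omega-\delta=\lambda P'+\log Z(\lambda)-\delta-o(1).$$

Since $\log(1/\lambda)\ge\log P'$, (19) bounds this below by the right side of (18) at power $P'$, minus $\delta$. Let $\delta\to0$ and use $C\le C_E$. ∎

## V. Conclusion

We have determined the classical capacity of a quantum Kerr fiber with finitely many modes in the limit of large photon number, at arbitrary dispersion and nonlinear phase. The optimization over entangled codewords reduces to an integral involving the linearized classical dynamics.

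For the per-sample channel, the $\log\log P$ law of [1] is the ultimate quantum limit in its range. Squeezed light reaches it, and entanglement assistance does not exceed it. Coherent light falls short by the amount (17) when the limit $\varepsilon\to0$ is taken first. The law holds even on an unamplified span, where the classical propagation is noiseless and invertible.

The results are asymptotic, and we give no numerical error bound at a given $\varepsilon$. The number of modes is fixed before the limit is taken, so the spectral efficiency of the continuous-time fiber is not determined here.

## Appendix A. Proof of Lemma 1

Project $\rho$ onto $\hat n_\xi\le M_0=\varepsilon^{-3/10}$. By (F4), the cost for the two channels together is at most $4(\langle\hat n_\xi\rangle/M_0)^{1/2}$.

Let $\sigma_z$ be the Gaussian evolution of the projected state. In the displaced variables $b$, its generator is quadratic with coefficients bounded by $c_R$. Gronwall's inequality gives $\langle(1+b^\dagger b)^p\rangle_z\le c_RM_0^p$ for $p=3,4$.

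The omitted Hamiltonian is $\hat R_z=\sqrt\varepsilon R_3+\varepsilon R_4$. Here $R_p$ has degree $p$ in $b,b^\dagger$, so $R_p^2\le c_R(1+b^\dagger b)^p$. Duhamel's formula and contractivity of $\Phi_{z,L}$ bound the remaining distance by

$$\int_\tau^L\|[\hat R_z,\sigma_z]\|_1\,dz\le2\int_\tau^L({\rm Tr}\,\hat R_z^2\sigma_z)^{1/2}dz\le c_R\big(\sqrt\varepsilon M_0^{3/2}+\varepsilon M_0^2\big)\le c_R\,\varepsilon^{1/20}.\qquad∎$$

## Appendix B. Proof of Lemma 2

We collect the lost light in auxiliary cavities, using the cascaded coupling of [17]. A cavity follows the signal with a lag. Two cavities with different decay rates allow us to cancel that lag to first order.

For small $\varepsilon$, the interval $[0,\tau]$ lies in the first segment. Put $\kappa=\varepsilon^{-1/4}$. To each signal mode $a$ attach two modes $\hat c_1,\hat c_2$, initially in the vacuum. With $u=\sqrt{\alpha/2}\,a$ and $v_r=\sqrt{2r\kappa}\,\hat c_r$, replace $\alpha\mathcal D[a]\rho$ in (2) by the sum over $r=1,2$ of

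$$\mathcal D[u-v_r]\rho+\tfrac12[v_r^\dagger u-u^\dagger v_r,\rho]=\mathcal D[u]\rho+\mathcal D[v_r]\rho+[v_r^\dagger,u\rho]+[\rho u^\dagger,v_r].$$

The left side has Lindblad form with a number-conserving Hamiltonian, so the enlarged evolution exists as in Section II. The right side shows that tracing out the cavities gives exactly (2).

Let $\mathcal L^*$ be the enlarged Heisenberg generator, and put $\hat B_r=\sqrt{\varepsilon r\kappa/\alpha}\,\hat c_r$. Then

$$\mathcal L^*\hat B_r=-r\kappa(\hat B_r-\hat\psi).$$

The operators $F=\mathcal L^*\hat\psi$ and $F'=\mathcal L^*F$ are polynomials in the signal operators $\hat\psi_j,\hat\psi_j^\dagger$, of degrees at most 3 and 5. Their coefficients are bounded, because a commutator supplies a factor $\varepsilon$ that cancels the $1/\varepsilon$ in (2). For $\hat E_r=\hat B_r-\hat\psi+F/(r\kappa)$ we obtain

$$\mathcal L^*\hat E_r=-r\kappa\hat E_r+F'/(r\kappa).$$

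Any Lindblad generator with jump operators $J$ satisfies

$$\mathcal L^*(E^\dagger E)=(\mathcal L^*E)^\dagger E+E^\dagger\mathcal L^*E+\sum_J[J,E]^\dagger[J,E].$$

All our jump operators commute with $\hat B_r$. Hence $[J,\hat E_r]$ is $\sqrt\varepsilon$ times a signal polynomial of degree at most 2 with bounded coefficients. A signal polynomial $X$ of degree $p$ obeys $X^\dagger X\le c(1+\varepsilon\hat n)^p$. So (4) and Cauchy–Schwarz give

$$\partial_z\langle\hat E_r^\dagger\hat E_r\rangle\le-\kappa\langle\hat E_r^\dagger\hat E_r\rangle+cP_*^5(\kappa^{-3}+\varepsilon).$$

The initial value is at most $cP_*^3$. Therefore

$$\langle\hat E_r^\dagger\hat E_r\rangle_\tau\le cP_*^5\big(e^{-\kappa\tau}+\kappa^{-4}+\varepsilon/\kappa\big)\le c\,\varepsilon^{3/4}.$$

Put $\hat\Xi=2\hat B_2-\hat B_1$. The lag terms cancel, and $\hat\Xi-\hat\psi=2\hat E_2-\hat E_1$.

At $z=\tau$, heterodyne all the cavities, and let $\xi$ be the resulting value of $\hat\Xi$. The mean of $(\hat\psi-\xi)^\dagger(\hat\psi-\xi)$ in the conditional signal state, averaged over outcomes, is

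$$\langle(\hat\psi-\hat\Xi)^\dagger(\hat\psi-\hat\Xi)\rangle+[\hat\Xi,\hat\Xi^\dagger]\le c\,\varepsilon^{3/4}+9\varepsilon\kappa/\alpha=O(\varepsilon^{3/4}).$$

Sum over the $m$ modes and divide by $\varepsilon$. Rounding $\xi$ to the lattice $\sqrt\varepsilon\,\mathbb Z^{2m}$ changes only the constant. The conditional signal maps are the required $\mathcal M_\xi$. ∎

## Appendix C. Proof of Lemma 3

### 1. Exact matrix elements

The damped Kerr oscillator is exactly solvable [22]. We need a probabilistic form of the solution. By phase covariance, $\Phi$ is determined by the matrices

$$J_d(n,n')=\langle n+d|\,\Phi(|n\rangle\langle n'|)\,|n'+d\rangle,\qquad d\in\mathbb Z,$$

with entries set to zero when an index is negative. They are positive semidefinite, and $\sum_dJ_d(n,n)=1$.

For fixed $k\ge0$, the elements $r_l=\rho_{l+k,l}$ obey

$$\begin{aligned}\partial_zr_l={}&i\varepsilon\gamma k\big(l+\tfrac{k-1}2\big)r_l+\alpha\Big[\sqrt{(l+1)(l+k+1)}\,r_{l+1}-\big(l+\tfrac k2\big)r_l\Big]\\&+\beta\Big[\sqrt{l(l+k)}\,r_{l-1}-\big(l+1+\tfrac k2\big)r_l\Big].\end{aligned}\tag{20}$$

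For $k=0$, the sequence $r_l=1/\eta(z)$ is a nonnegative solution. Minimality of the jump solution gives $\sum_n\Pr(l|n)\le1/\eta$.

Change variables to $\eta(z)^{-k/2}\sqrt{(l+k)!/l!}\;r_l$. Then (20) becomes the Feynman–Kac equation of a process $l(z)$ with death rate $\alpha l$ and birth rate $\beta(l+k+1)$. Starting this process from $n$, we get

$$J_{l-n}(n+k,n)=\Pi\cdot\mathbb E\Big[e^{i\varepsilon k\int\gamma\,(l(z)+\frac{k-1}2)\,dz};\ l(L)=l\Big],\qquad\Pi=\prod_{j=1}^k\sqrt{\frac{\eta(n+j)}{l+j}}.\tag{21}$$

The process is an independent sum of $n$ branching processes, each with one ancestor, and $k+1$ immigration processes started empty. All are dominated by linear birth processes and have exponential moments.

For one ancestor put $X=l(L)$ and $\Theta=\int\gamma\,l(z)\,dz$. The martingale $Q_z=l(z)/\eta(z)$ satisfies $\mathbb E\,d\langle Q\rangle=2\,dq$, and

$$X=\eta+\eta\int dQ,\qquad\Theta=\Gamma(L)+\int(\Gamma(L)-\Gamma)\,dQ.$$

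Let $b$ be the linear regression coefficient of $\Theta$ on $X$. Recalling that $\Delta=1$, we find

$$v:={\rm Var}\,X=2q\eta^2,\qquad v':={\rm Var}(\Theta-bX)=q/2.\tag{22}$$

For $|t|\le\pi$ and all real $u$,

$$|\mathbb E\,e^{itX+iu\Theta}|\le e^{-c'(t^2+\min(u^2,1))}.\tag{23}$$

Near the origin this follows from (22). Death of the ancestor in the first segment, before any birth, gives $\Theta$ an absolutely continuous component on $\{X=0\}$. This handles $u$ bounded away from zero. Finally, $X$ takes both values 0 and 1, so compactness handles the remaining region.

### 2. Three bounds

Put $y=(l-\eta n)/\sqrt{n+1}$. Fourier inversion and (23) bound the point probabilities of $l(L)$ by $c/\sqrt{n+1}$. Now split the ancestors into two halves, one of which must carry half of the deviation. Chernoff's bound on that half and the point-probability bound on the other give

$$J_{l-n}(n,n)\le\frac{c\,e^{-c'|y|}}{\sqrt{n+1}},\qquad|J_d(n,n')|^2\le J_d(n,n)J_d(n',n'),\tag{24}$$

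where the second inequality is positivity.

Next, (20) without its phase describes a killed process. Its birth rate is at most $\beta(l+k+1)$, and its killing rate is at least

$$\frac\alpha2\big(\sqrt{l+k}-\sqrt l\big)^2\ge\frac{\alpha k^2}{8(l+k+1)}.$$

For large $c$, the quantity $l+k+1$ stays below $c(n+k+1)$ except with probability $e^{-(n+k+1)}$. Hence

$$\sum_d|J_d(n+k,n)|\le2e^{-c'k^2/(n+k+1)}.\tag{25}$$

Finally, there is a constant $K_0$ such that, for $I=\varepsilon n\ge K_0$ and $k\le n/K_0$,

$$|J_{l-n}(n+k,n)|\le c\,n^{-1/2}e^{-c'u},\qquad u=\sqrt n\,\min(\varepsilon k,1).\tag{26}$$

If $|y|\ge\eta u/4$, this follows from (24). Otherwise $l\ge\eta n/2$, and

$$\log\Pi\le c\,k(|l-\eta n|+k)/n\le c\,u^2/K_0,$$

because $k/\sqrt n=u\max(1/I,k/n)\le u/K_0$. Fourier inversion of (21) with (23) gives the bound $c\,\Pi\,n^{-1/2}e^{-c'u^2}$. This proves (26) for large $K_0$.

### 3. Proof of part (a)

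Restrict the matrices $J_d$ to indices up to twice the largest input photon number. The estimates below are uniform in this cutoff. An isometry dilating the restricted channel is

$$|n\rangle\mapsto\sum_d|n+d\rangle\otimes|d\rangle\otimes(J_d^{\mathsf T})^{1/2}|n\rangle.$$

Its complementary channel $\Phi^c$ satisfies $\Phi^c(\mathbb 1)=\bigoplus_dJ_d^{\mathsf T}$. The diagonal $d$-blocks of $\Phi^c(\rho)$ depend only on the diagonal of $\rho$. As in Holevo's entropy-gain argument [23], monotonicity of the relative entropy between $\rho$ and $\mathbb 1$ gives

$$S(B|A')=S(\Phi^c(\rho))-S(\rho)\ge\sum_n\rho_{nn}\,\underline s(n),\qquad\underline s(n)=-\sum_d(J_d\log J_d)(n,n).$$

Let the random variable $\Lambda$ equal an eigenvalue $\lambda$ of some $J_d$, with unit eigenvector $e$, with probability $\lambda|e(n)|^2$. Then $\underline s(n)=-\mathbb E\log\Lambda$, and for integers $p\ge1$,

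$$\mathbb E\Lambda^p=\sum_d\sum_{n_1,\dots,n_p}J_d(n,n_1)J_d(n_1,n_2)\cdots J_d(n_p,n).\tag{27}$$

*A bound for all $n$.* By (24) and (25),

$$\mathbb E\Lambda\le c\sum_{n'}[(n+1)(n'+1)]^{-1/4}e^{-c'(n-n')^2/(n+n'+1)}\le c.$$

For $I\le2K_0$, Jensen's inequality therefore gives $\underline s(n)\ge\omega(n)-c$.

Now let $I\ge2K_0$, and denote the successive differences of the indices in (27) by $k_0,\dots,k_p$. There are at most $(2k+1)^p$ chains whose largest step has size $k$. Apply (25) to that step and $|J_d|\le1$ to the others. Chains with a step above $n^{2/3}$ then contribute less than any power of $1/n$. By (26), so do the remaining chains that have a step above $1/\varepsilon$.

For all other chains, apply (26) to each factor. On the first factor take the geometric mean with (24), where $l=n+d$. The summand is at most

$$c\,n^{-(p+1)/2}\exp\Big(-c'|y|-c'\sum_i|u_i|\Big),\qquad u_i=\varepsilon\sqrt n\,k_i.\tag{28}$$

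Thus $\mathbb E\Lambda\le c(n^{-1/2}+I^{-1})\le c\,e^{-\omega(n)}$. We conclude that $\underline s(n)\ge\omega(n)-c$ for every $n$.

*Sharp bounds outside $\mathcal E_K$.* By passing to subsequences, it suffices to consider $\varepsilon\to0$ and $I\to\infty$ in two cases:

- **(i)** $\varepsilon^2n\to0$, where $\omega(n)=\log(e\eta qI)+o(1)$;
- **(ii)** $\varepsilon^2n\to\infty$, where $\omega(n)=\frac12\log(2\pi evn)+o(1)$.

In case (i), keep $y$ and the $u_i$ bounded. Then $k_i/\sqrt n=u_i/I\to0$ and $\varepsilon k_i^2=u_i^2/I\to0$. So $\Pi\to1$, and the immigration processes are negligible. Apply Fourier inversion in (21), with dominated convergence justified by (23). Uniformly on such bounded sets, the factor of (27) with step $k_i=n_i-n_{i+1}$ equals

$$\frac{e^{i\varepsilon\Gamma(L)(n_i^2-n_{i+1}^2)/2+ibu_iy}}{\sqrt{2\pi vn}}\Big[e^{-y^2/(2v)-v'u_i^2/2}+o(1)\Big],$$

where $n_0=n_{p+1}=n$. The phases cancel around the closed chain, since $\sum u_i=0$.

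The sums in (27) are now Riemann sums, of mesh $(n+1)^{-1/2}$ in $y$ and $\varepsilon\sqrt n$ in $u_1,\dots,u_p$. They are dominated by (28). Evaluating the Gaussian integrals and using $vv'=\eta^2q^2$, we get

$$\mathbb E\Lambda^p\sim\frac{(2\pi vn)^{-p/2}}{\sqrt{p+1}}\cdot\frac{\big(2\pi/(v'\varepsilon^2n)\big)^{p/2}}{\sqrt{p+1}}=\frac{(\eta qI)^{-p}}{p+1}.$$

Hence $\eta qI\Lambda$ converges, with all moments, to the uniform law on $[0,1]$. Apply this to the functions $\max(\log x,-j)$ and let $j\to\infty$. We obtain $\limsup\mathbb E\log(\eta qI\Lambda)\le-1$, that is, $\underline s(n)\ge\omega(n)-o(1)$.

In case (ii), (28) shows that only the chain with all $k_i=0$ contributes to leading order. The local limit theorem gives $\mathbb E\Lambda^p\sim(2\pi vn)^{-p/2}(p+1)^{-1/2}$. So $\sqrt{2\pi vn}\,\Lambda$ converges, with all moments, to $e^{-\mathsf g^2/2}$, where $\mathsf g$ is standard normal. The same argument gives $\underline s(n)\ge\omega(n)-o(1)$. This proves (a).

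### 4. Proof of part (b)

Again it suffices to treat cases (i) and (ii). In both, $M^2=o(n)$, so the output photon number has variance $vn(1+o(1))$. The maximum-entropy bound gives

$$S(B)\le H(l)\le\tfrac12\log(2\pi evn)+o(1).\tag{29}$$

This settles case (ii).

In case (i) we use the entropic uncertainty relation [21]

$$S(\rho)\le H(l)+h(\theta)-\log2\pi,\tag{30}$$

where $\theta$ has density $(2\pi)^{-1}\sum\rho_{ll'}e^{-i(l-l')\theta}$ on the circle. First apply to the output the unitary $e^{-i\vartheta(\hat n)}$ defined by

$$\vartheta(l+1)-\vartheta(l)=\varepsilon\,[n\Gamma(L)+b(l-\eta n)].$$

Let $a_j\ge0$ be the coefficients of $|\zeta_n\rangle$, so that $\sum a_ja_{j+1}=\cos(\pi/M)$. Formula (21) with $k=1$ gives

$$\mathbb E\cos\theta=\sum_ja_ja_{j+1}\,\mathbb E_{n+j}[\Pi\cos(\varepsilon\Upsilon)],$$

$$\Upsilon=\int\gamma\,l(z)\,dz-n\Gamma(L)-b\,(l(L)-\eta n),$$

where the subscript is the starting point of the process.

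Uniformly in $j$, we have $\mathbb E\Upsilon^2=v'n(1+o(1))$ and $\mathbb E\Upsilon^4=O(n^2)$. Jensen's inequality gives $\mathbb E\Pi\ge1-O(1/n)$. Exponential concentration of $l(L)$ and the bound $\Pi\le c\sqrt n$ give $\mathbb E(\Pi-1)^2\to0$.

Put $\varsigma^2=v'\varepsilon^2n$, which tends to zero. Both $1/n$ and $M^{-2}$ are $o(\varsigma^2)$, because $I\to\infty$. The inequality $\cos x\ge1-x^2/2$ therefore yields

$$\mathbb E(1-\cos\theta)\le\tfrac12\varsigma^2(1+o(1)).$$

Comparison with the density proportional to $e^{-(1-\cos\theta)/\varsigma^2}$ gives $h(\theta)\le\frac12\log(2\pi e\varsigma^2)+o(1)$. With (29) and (30), we obtain $S(B)\le\log(e\eta qI)+o(1)$, as required. ∎
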